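# Comparing with the Average Share Determines Social Welfare Under Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Better data representations help a single model-provider, but they can hurt users when several providers compete. Jagadeesan, Jordan, Steinhardt, and Haghtalab derived this effect from an exact formula for the equilibrium social loss in binary classification. In this work, we give a simpler proof of their formula. The proof compares each provider's market share with the average share, uses no lemmas, and never computes a payoff. We also give short proofs of their other three propositions, and we sharpen their multi-class bound so that it contains the binary formula as a special case.

## 1 Introduction

Progress in machine learning is usually measured by the error of one predictor. Users in a marketplace can choose among several predictors, so what matters to them is whether *some* predictor serves them well. Jagadeesan et al. [JJSH23] showed that these two measures can move in opposite directions.

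Their main theorem concerns $m$ providers competing on a binary task. If $\alpha(x)$ is the probability of the less likely label given the representation $x$, then the Bayes risk is $\mathbb E[\alpha(x)]$, while the equilibrium social loss is
$$\mathbb E\big[\alpha(x)\cdot \mathbf 1[\alpha(x)<1/m]\big].$$
Their proof decomposes the game, tests the two unanimous outcomes, and computes best responses in three cases, according to how many rivals predict the majority label. The number of such rivals does not appear in the answer, which suggests a question: *can the threshold $1/m$ be obtained without computing payoffs?*

We show that it can, because $1/m$ is the average market share. A label with probability above $1/m$ is always offered, since otherwise the poorest provider would claim it. A label with probability below $1/m$ leaves its providers below average. The providers of the other label are then at or above average, so it pays to join them. Appendix A.1 gives this argument in full, directly from the definitions.

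We then treat the remaining propositions of [JJSH23]. Letting users visit providers in a random order gives both the existence of equilibria and a stronger multi-class bound, with no case analysis (Section 3.3). The formula for unequal reputations follows from factoring one bilinear expression (Section 3.4). None of our proofs relies on a cited result.

### 1.1 Related work

Our work draws on research about *competing predictors* and *congestion games*, and it relates to research on *homogenization*.

**Competing predictors.** The model, Propositions 1, 2, and 4, and the original form of Proposition 3 are due to [JJSH23], who build on Ben-Porat and Tennenholtz [BT17, BT19]. We know of no proof of the binary formula other than theirs. We reuse two of their ideas. One is to work at a single representation at a time. The other is the deviation by the poorest provider, which they use for their multi-class upper bound. Our observation is that averaging also settles the opposite direction of the binary theorem, which is where their case analysis occurs.

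Users who approach providers in a random order already appear in the model of [BT19], and the device is familiar from the Shapley value [Sha53]. Einav and Rosenfeld [ER25] write market share as a weighted accuracy. In both [BT19] and [ER25], a user whom nobody serves correctly leaves the market. Our Lemma 1 is the analogous identity when such a user stays, and we obtain it by sending her to the last provider in her order.

**Congestion games.** The existence proof in [JJSH23] constructs a potential function, following [Ros73, BT19]. We instead use the standard greedy construction for symmetric singleton congestion games. See Sbabou et al. [SSZ13] for a description of the equilibria of such games and a short existence proof.

**Homogenization.** Kleinberg and Raghavan [KR21] study the welfare cost of sharing an algorithm. Raghavan [Rag24] and Wei et al. [WSZ26] study diversity in markets for generative models. The payoffs in these works differ from the ones considered here.

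## 2 Model

We work in the stylized setup of [JJSH23]. A user is a pair $(x,y)$ drawn from a distribution $\mathcal D$ on $X\times Y$, where $X$ is a finite set of representations and $Y=\{0,\dots,K-1\}$. We discard representations of probability zero, which affect neither utilities nor losses, and we write $\alpha^i(x):=\mathbb P[y=i\mid x]$. Each of $m\ge2$ providers chooses an arbitrary function $f_j:X\to Y$. We say that provider $j$ *offers* the label $f_j(x)$ at $x$.

**User decisions.** A user selects a provider $j^*$ uniformly among those who offer her true label. If there are none, she selects uniformly among all providers.

**Provider incentives.** The *share* of provider $j$ at $x$ is $s_j(x):=\mathbb P[j^*=j\mid x]$. The shares at $x$ sum to one and depend only on $f_1(x),\dots,f_m(x)$. The utility of provider $j$ is
$$u_j:=\mathbb P[j^*=j]=\sum_{x\in X}\mathbb P[x]\,s_j(x).\tag{1}$$
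An outcome $(f_1,\dots,f_m)$ is a *pure equilibrium* if no provider can raise its utility by changing its own function.

**Quality of the market outcome.** The *social loss* is the probability that a user's selected provider is wrong. This happens exactly when nobody offers her label, so
$$\mathtt{SL}(f_1,\dots,f_m)=\mathbb E\Big[\sum_{i\text{ not offered at }x}\alpha^i(x)\Big].\tag{2}$$
We call the inner sum the *loss at $x$*. Representation quality is measured by the Bayes risk $\mathbb E[1-\max_i\alpha^i(x)]$.

## 3 Equilibrium Social Loss in the Stylized Setup

We illustrate the averaging argument on an example (Section 3.1) and state the main theorem (Section 3.2). We then turn to more classes (Section 3.3) and unequal reputations (Section 3.4). Our propositions are numbered as in [JJSH23]. The first ensures that the statements about pure equilibria are not vacuous. It is proved in Appendix A.2, and no other proof uses it.

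**Proposition 1.** *For all $K\ge2$, $m\ge2$, and $\mathcal D$, the game of Section 2 has a pure equilibrium.*

### 3.1 Simple example of the averaging argument

Consider the following version of Setting 1 in [JJSH23]. There are three providers, $y$ is a uniform bit, and $x$ is a copy of $y$ flipped with probability $\varepsilon\le 1/2$. The Bayes risk is $\varepsilon$, and the average share is $1/3$.

Suppose that $\varepsilon=0.4$. A missing label would be worth at least $0.4$ to a provider who claimed it, and some provider holds at most $1/3$. Both labels are therefore offered at each $x$, and the social loss is $0$.

Now improve the representation to $\varepsilon=0.3$. The majority label is still offered, so a provider of the minority label holds at most $0.3$. After switching to the majority label, it would hold at least $1/3$. The minority label therefore disappears, and the social loss rises to $0.3$.

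### 3.2 Characterization for binary classification

For $K=2$, let $\alpha(x):=\min(\alpha^0(x),\alpha^1(x))$. The following is the main theorem of [JJSH23].

**Proposition 2.** *Let $K=2$ and $m\ge2$, and assume that no $x\in X$ has $\alpha(x)=1/m$. Then every pure equilibrium satisfies*
$$\mathtt{SL}(f_1,\dots,f_m)=\mathbb E\big[\alpha(x)\cdot\mathbf 1[\alpha(x)<1/m]\big].$$

The reasoning of the example applies unchanged, with $1/m$ in place of $1/3$. To see that a switch is profitable, we only need to know that it carries the provider across the average. How the rivals divide between the labels is irrelevant. The proof is in Appendix A.1.

### 3.3 Generalization to multi-class tasks

For general $K$, let $\beta(x):=\max_i\alpha^i(x)$.

**Proposition 3.** *Let $K\ge2$ and $m\ge2$. Then every pure equilibrium satisfies*
$$\mathbb E\Big[\sum_{i\in Y}\alpha^i(x)\,\mathbf 1\Big[\alpha^i(x)<\frac{\beta(x)}{m-1}\Big]\Big]\;\le\;\mathtt{SL}(f_1,\dots,f_m)\;\le\;\mathbb E\Big[\sum_{i\in Y}\alpha^i(x)\,\mathbf 1\Big[\alpha^i(x)\le\frac1m\Big]\Big].$$

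For intuition about the lower bound, imagine that a user tries the providers in a random order and settles for the last one if all are wrong. Being correct always matters to the first provider and never matters to the last. Offering a label therefore attracts between a $1/m$ and a $1-1/m$ fraction of its users, beyond those the provider would have won anyway. The ratio of these two fractions is $m-1$. The proof is in Appendix A.3.

The lower bound of [JJSH23] has the smaller threshold $\min_{x'}\beta(x')/m$, so it follows from ours. With two classes and one representation, their threshold detects a missing label only when $\alpha<1/(m+1)$. In contrast, for $K=2$ our condition is equivalent to $\alpha^i(x)<1/m$, so Proposition 3 contains Proposition 2.

### 3.4 Generalization to providers with different reputations

Suppose now that providers have positive reputations summing to one, and that users break ties in proportion to reputation. Equations (1) and (2) still hold. We allow mixed equilibria, in which providers draw their functions independently at random.

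**Proposition 4.** *Let $K=m=2$, let the reputations be $w_{\min}\le w_{\max}$, and assume that no $x\in X$ has $\alpha(x)=w_{\min}$. Then every mixed equilibrium has expected social loss $\mathbb E[L(\alpha(x))]$, where*
$$L(\alpha)=\begin{cases}\alpha&\text{if }\alpha<w_{\min},\\[4pt] \dfrac{(\alpha-w_{\min})(w_{\max}-\alpha)}{(1-2w_{\min})^2}&\text{if }\alpha>w_{\min}.\end{cases}$$

Here we compare a provider's share with its reputation. Below the threshold, both providers prefer the majority label. Above it, the smaller provider wants to disagree and the larger one wants to agree, as in matching pennies. The proof is in Appendix A.4.

## 4 Discussion of Model Assumptions

**Assumptions on users.** The proof of Proposition 2 uses three properties of user behavior: every user selects a provider, she selects a correct one when she can, and providers offering the same label receive equal shares. Noisy decisions violate the second property, and unequal reputations violate the third.

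**Assumptions on providers.** We use that a provider can change its prediction at one representation while keeping the others fixed. This generally fails for linear predictors, which [JJSH23] study through experiments. Our results concern only their theoretical setup.

## 5 Discussion

We showed that the binary social loss formula follows from two comparisons with the average share. This explains its threshold: a label survives competition when its users can support a provider of average size. With more classes, our lower bound also compares each label with the most likely one. It would be interesting to find similar arguments for noisy users or for restricted families of predictors.

## A Proofs for Section 3

Appendix A.1 contains the entire proof of the main theorem. Appendices A.2–A.4 prove the other three propositions.

### A.1 Proof for Section 3.2

*Proof of Proposition 2.* Fix a pure equilibrium and a representation $x$, and write $\alpha=\alpha(x)$. By (1), no provider can raise its share at $x$ by changing its label there. The average share at $x$ is always $1/m$.

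**Every label with probability above $1/m$ is offered.** Some provider has share at most $1/m$. If such a label were missing, this provider could switch to it and win all of its users, raising its share above $1/m$. In particular, if $\alpha>1/m$, then both labels are offered and the loss at $x$ is $0$.

**If $\alpha<1/m$, the minority label is not offered.** The majority label $y^*$ has probability $1-\alpha>1/2\ge1/m$, so it is offered. Consider any outcome in which $y^*$ is offered, whether or not it is an equilibrium. A provider of the minority label wins no user with label $y^*$, so its share is at most $\alpha$, which is below average. The providers of $y^*$ have equal shares, so each of them is at or above average. A provider of the minority label would therefore gain by switching to $y^*$. Hence only $y^*$ is offered at equilibrium, and the loss at $x$ is $\alpha$.

Taking the expectation over $x$ in (2) gives the formula. ∎

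### A.2 Random-order lemma and existence of equilibrium

The next lemma gives both the existence of equilibria and the multi-class lower bound.

**Lemma 1.** *There are numbers $1-\frac1m\ge g_0\ge g_1\ge\dots\ge g_{m-1}\ge\frac1m$, depending only on $m$, with the following property. Fix $x$, a provider $j$, and the labels of its rivals, and let $k_i$ be the number of rivals offering $i$ at $x$. Then the share that $j$ obtains by offering $i$ is*
$$C+\alpha^i(x)\,g_{k_i},$$
*where $C$ does not depend on $i$.*

*Proof.* Let the user order the providers uniformly at random, independently of $(x,y)$. She selects the first correct provider, or the last provider if none is correct. By symmetry, this is the decision rule of Section 2.

Say that she *reaches* $j$ if all rivals ahead of $j$ are wrong. Provider $j$ wins her in two disjoint ways. The first is that she reaches $j$ and $j$ is last. Given $x$, this has a probability $C$ that does not depend on $j$'s label. The second is that she reaches $j$, $j$ is not last, and $j$ is correct. This has probability $\alpha^i(x)g_{k_i}$, where
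$$g_k:=\mathbb P[\,j\text{ is not last and is ahead of }k\text{ specified rivals}\,].$$
The event defining $g_k$ shrinks as rivals are added. It holds whenever $j$ is first and fails whenever $j$ is last, and each of these has probability $1/m$. ∎

*Proof of Proposition 1.* By (1), it suffices to choose labels at each $x$ so that no provider can raise its share there. Form the table with entries $\alpha^i(x)g_k$, for rows $i\in Y$ and columns $0\le k\le m-1$. Mark its $m$ largest entries, breaking ties in favor of smaller $k$. The rows are non-increasing, so the marks in row $i$ occupy its first $n_i$ columns, where $\sum_i n_i=m$.

Let $n_i$ providers offer label $i$. By Lemma 1, a switch from $i$ to $i'\ne i$ changes a provider's share by
$$\alpha^{i'}(x)\,g_{n_{i'}}-\alpha^i(x)\,g_{n_i-1}.$$
This is an unmarked entry minus a marked entry, so it is at most zero. ∎

### A.3 Proof for Section 3.3

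*Proof of Proposition 3.* The first step in Appendix A.1 shows, for any $K$, that every label with probability above $1/m$ is offered. By (2), this gives the upper bound.

For the lower bound, suppose that $\alpha^i(x)<\beta(x)/(m-1)$, and let $y^*$ be a most likely label at $x$. For any provider, in the notation of Lemma 1,
$$\alpha^i(x)\,g_{k_i}\le\frac{m-1}{m}\,\alpha^i(x)<\frac{\beta(x)}m\le\beta(x)\,g_{k_{y^*}}.$$
Thus $y^*$ gives a strictly larger share than $i$, and nobody offers $i$ at equilibrium. The lower bound follows from (2). ∎

### A.4 Proof for Section 3.4

*Proof of Proposition 4.* Let provider 1 have reputation $w_{\max}$ and provider 2 have reputation $w_{\min}$. Fix a mixed equilibrium, a representation $x$, and a most likely label $y^*$. Write
$$\alpha=\alpha(x),\qquad a=\alpha-w_{\min}\ne0,\qquad b=w_{\max}-\alpha.$$
We have $b>0$, because $\alpha\le1/2\le w_{\max}$ and equality throughout would force $\alpha=w_{\min}$.

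Provider 2 has share $w_{\min}$ when the providers agree, $w_{\min}+a$ when only provider 1 offers $y^*$, and $w_{\min}+b$ when only provider 2 does. Let $p$ and $q$ be the probabilities that providers 1 and 2 offer $y^*$. The expected share of provider 2 is then $w_{\min}+V(p,q)$, where
$$V(p,q)=a\,p(1-q)+b\,(1-p)q.$$
Either provider can redraw its label at $x$ without changing its other labels. By (1), $p$ therefore minimizes $V(\cdot,q)$ and $q$ maximizes $V(p,\cdot)$ over $[0,1]$.

**Case 1: $a<0$.** On $[0,1]^2$, the function $V$ is strictly decreasing in $p$ and strictly increasing in $q$. Hence $p=q=1$, and the loss at $x$ is $\alpha$.

**Case 2: $a>0$.** Set $t=a+b=1-2w_{\min}$. Then
$$V(p,q)=\frac{ab}{t}-t\Big(p-\frac bt\Big)\Big(q-\frac at\Big).$$
The providers want the product to have opposite signs, and each can make it vanish, so it vanishes at equilibrium. If either factor were nonzero, the provider controlling the other factor could give the product its preferred sign, since $a/t$ and $b/t$ lie in $(0,1)$. Hence $p=b/t$ and $q=a/t$. The expected loss at $x$ is
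$$\alpha\,pq+(1-\alpha)(1-p)(1-q)=\frac{ab}{t^2}=L(\alpha).$$

Taking the expectation over $x$ completes the proof. ∎
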